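# Single-Period Protein Design up to a Bounded Error for Every Length and Capacity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the single-period design problem of Nov and Wein, a designer screens $K$ variants of a protein of length $n$ and keeps the fittest. We determine the optimal expected fitness up to an additive constant, simultaneously for all $n$ and all $2\le K\le 20^n$. We assume a negative drift and positive residue and nonadditivity variances, and the constant depends only on the four landscape parameters. The answer is the value of a concave program for a single site, and random mutagenesis at the rate given by this program attains it up to a constant. It follows that, as $K\to\infty$, the approximation of Nov and Wein has bounded error exactly when $\log K=O(\sqrt n)$. We also analyze the capacity at which the best design approaches the global optimum. There nonadditivity contributes a term of order $n^{1/3}$, which we compute throughout a window of width $n^{2/3}$ in $\log K$.

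**Key words:** protein design, fitness landscape, random mutagenesis, Gaussian maxima, rate–distortion theory.

## 1. INTRODUCTION

A LABORATORY CAN TEST only a small part of the sequence space of a protein, so the choice of that part matters. Variants with many mutations are poor on average, but their fitness is more variable. Variants that share mutations tend to succeed or fail together. A good library must balance these effects.

Nov and Wein (2005) made this problem precise in a Gaussian model related to the rough Mt. Fuji landscape of Aita and Husimi (2000). Fitness is a sum of site contributions plus an independent nonadditive term for each sequence. They solved the problem for libraries of 1-mutants. For libraries of $p$-mutants they derived upper and lower bounds from Slepian's inequality. After optimization over $p$, these bounds have orders $\log K$ and $\sqrt{\log K}$, and neither involves the protein length. Guided by simulation, they adopted the upper bound as an approximation and proposed libraries that minimize total covariance.

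Without the nonadditive term, a library is a codebook for lossy compression, and Shannon's (1959) theorem gives the leading term when $\log K$ is proportional to $n$. For finite alphabets, Zhang, Yang, and Wei (1997) found the correction of order $\log n$. Yang and Zhang (1999) extended its achievability to abstract alphabets; see Kostina and Verdú (2012) for a survey. More recently, Fan (2026) determined logarithmic redundancy coefficients for general alphabets, and Tan (2026) obtained a bounded remainder for discrete sources under an excess-distortion criterion. These results concern a fixed rate or distortion level and a purely additive objective.

Without the capacity constraint, on the other hand, the landscape is a random energy model (Derrida, 1981) in a random field. This model has been analyzed with a noise variance proportional to $n$ (de Oliveira Filho *et al.*, 2006; Arguin and Kistler, 2014).

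In this paper we treat capacity and nonadditivity together. Theorem 1 gives one formula for the optimal expected fitness, with bounded error, from a library of two variants to the whole sequence space. The formula contains two competing entropy constraints: the library must have room for many good candidates, and many distinct good candidates must exist. The second constraint plays no role in ordinary compression, and it produces the transitions described in Theorem 2.

Several of our tools come from the works above. Exponential tilting with a square-root prefactor goes back to Bahadur and Rao (1960), and was used for codebooks by Yang and Zhang. Trading additive energy against a maximum of independent terms is the standard approach to random energy models. Our main technical task is to make these estimates uniform as the mutation rate tends to zero and as the tilt grows to order $n^{1/3}$.

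Section 2 introduces the model and the one-site problem. Section 3 states and proves the main theorem. Section 4 works out the capacity regimes and evaluates two deterministic designs, and Section 5 concludes.

## 2. THE FITNESS MODEL AND A ONE-SITE PROBLEM

We recall the model in Section 2.1 and define the one-site problem in Section 2.2. Section 2.3 collects the estimates on its solution that are needed later.

### 2.1. The model

At each site, label the wild-type residue $0$ and the substitutions $1,\dots,19$. For $s\in\{0,\dots,19\}^n$, let $|s|$ be the number of mutated sites, and let $\mathcal S_p=\{s:|s|=p\}$. The fitness of a variant is

$$F_s=A_s+\epsilon_s,\qquad A_s=\sum_{i=1}^nX_i(s_i),$$

where $X_i(0)=0$ and $X_i(r)=\mu_i+\tilde f_i(r)$ for $r\ge1$. The variables $\mu_i\sim N(m,\sigma_S^2)$, $\tilde f_i(r)\sim N(0,\sigma_R^2)$, and $\epsilon_s\sim N(0,\sigma_N^2)$ are independent. Throughout, we assume

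$$m<0,\qquad \sigma_S\ge0,\qquad\sigma_R>0,\qquad\sigma_N>0,$$

and we put $\sigma^2=\sigma_S^2+\sigma_R^2$ and $\beta_0=2|m|/\sigma^2$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the landscape parameters.

Let $X$ be a copy of $X_1$, and let $Y^*=\arg\max_{0\le r\le19}X(r)$ be the best residue. Define

$$M=E[X(Y^*)],\qquad \rho_*=P(Y^*\ne0),\qquad H_*=H(Y^*),$$

where $H$ denotes entropy in nats. Let $\Delta(x)$ be the gap between the two largest of the 20 entries of $x$. Differences of entries of $X$ have bounded densities, so $P(\Delta(X)\le u)\le Cu$.

### 2.2. The one-site problem

A *rule* looks at $X=x$ and chooses the residue $Y=r$ with probability $g_x(r)$. Its *mutation rate* is $\rho=P(Y\neq0)$. Writing $I$ for mutual information, we define for $L>0$

$$
\begin{aligned}
G(n,L)=\max_{g,\ \eta\ge0}\quad & nE[X(Y)]+\sigma_N\sqrt{2\eta}\\
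\text{s.t.}\quad&\eta\le L-nI(X;Y),\qquad \eta\le nH(Y\mid X).
\end{aligned}\tag{1}
$$

Informally, $e^\eta$ is the number of screened candidates that follow the rule, and $\sigma_N\sqrt{2\eta}$ is the best nonadditive term among them.

The rules form a closed, bounded, convex subset of $L^2$, on which $I(X;Y)$ and $-H(Y\mid X)$ are convex and continuous. Hence the maximum is attained. Averaging over permutations of the substitutions preserves optimality and $\rho$. We may therefore take the law of $Y$ to be $Q_\rho=(1-\rho,\rho/19,\dots,\rho/19)$.

To reduce (1) to a finite-dimensional problem, define for $\beta>0$ and $0\le t\le1$, with $0^0=1$,

$$\psi(\beta,t)=\max_{0\le\rho\le1}E\log\sum_{r=0}^{19}Q_\rho(r)^te^{\beta X(r)},\qquad 
J_L(\beta,t)=\frac{tL+n\psi(\beta,t)}{\beta}+\frac{\beta\sigma_N^2}{2}.$$

**Lemma 1.** *The function $J_L$ is convex in $(t/\beta,1/\beta)$, and*

$$G(n,L)=\min_{\beta>0,\ 0\le t\le1}J_L(\beta,t).\tag{2}$$

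*Let $(\beta,t)$ be a minimizer and $(g,\eta)$ a symmetric maximizer of (1). Write $Q=Q_\rho$, $\psi=\psi(\beta,t)$, and $Z(x)=\sum_rQ(r)^te^{\beta x(r)}$. Then*

$$g_x(r)=\frac{Q(r)^te^{\beta x(r)}}{Z(x)},\qquad E\log Z(X)=\psi,\qquad\eta=\frac{\beta^2\sigma_N^2}{2},\tag{3}$$

$$\beta G=tL+n\psi+\eta,\qquad n\big(\beta E[X(Y)]-\psi\big)=tL-\eta.\tag{4}$$

*Moreover,*

$$t>0\ \Rightarrow\ L\le nH(Q),\qquad\quad t<1\ \Rightarrow\ \eta=nH(Y\mid X)\ \text{ and }\ L\ge nH(Q).\tag{5}$$

*Proof.* The uniform rule with $\eta=0$ satisfies both constraints strictly, so Lagrange duality applies (Luenberger, 1969, Chapter 8). The multipliers cannot both vanish, since the Lagrangian would then be unbounded in $\eta$. Write them as $t/\beta$ and $(1-t)/\beta$.

Maximizing the Lagrangian over $\eta$ gives $\eta=\beta^2\sigma_N^2/2$. The part that depends on the rule is $n/\beta$ times

$$\beta E[X(Y)]+H(Y\mid X)-tH(Y).\tag{6}$$

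Now $-H(Y)=\max_{Q'}E\log Q'(Y)$, with the maximum at the law of $Y$. Maximizing first over the rule, by the Gibbs variational principle, shows that the maximum of (6) is $\psi(\beta,t)$. This gives (2) and (3). Convexity holds because $J_L$ is a supremum of affine functions of the multipliers.

Equation (4) follows from $G=J_L=nE[X(Y)]+2\eta/\beta$. Finally, (5) is complementary slackness together with $I(X;Y)+H(Y\mid X)=H(Q)$. ∎

### 2.3. Distributional analysis

In this subsection $L_0\le L\le n\log20$, where $L_0$ is a sufficiently large constant. Put $W_\beta=\frac1{19}\sum_{r\ge1}e^{\beta X(r)}$.

**Lemma 2.** *There are positive constants $c_0,\beta_1$ for which the following hold.*

1. *$c_0L\le G\le CL$ and $cL\le n\rho\le CL$.*
2. *If $\beta>\beta_1$, then $\rho_*/2\le\rho\le(1+\rho_*)/2$.*
3. *If $t<1$, then $\beta\ge cn^{1/3}$. In particular, $t=1$ whenever $\beta\le\max\{\beta_1,\log L\}$.*
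4. *$\beta_0<\beta\le CL^{1/3}$.*
5. *We have $\rho\le1-c$ provided that*
$$\sigma_S\ge\sigma_R\quad\text{or}\quad |m|\ge\sigma_R\sqrt{2\log19}.\tag{7}$$

*Proof.* (1) Choose $Y^*$ with probability $L/(n\log20)$ and $0$ otherwise. This rule is feasible by convexity of $I$, so $G\ge ML/\log20$.

A law with mean $a$ has relative entropy at least $(a-m)^2/(2\sigma^2)$ with respect to $N(m,\sigma^2)$. Applying this to the law of $X(r)$ given $Y=r$ yields $I(X;Y)\ge\rho\,(E[X(Y)]/\rho-m)^2/(2\sigma^2)$. Here $\rho>0$ because $\eta>0$. Hence, for every $L>0$,

$$0\le G\le n\rho m+\sigma\sqrt{2n\rho L}+\sigma_N\sqrt{2L}.\tag{8}$$

Since $m<0$ and $G\ge c_0L$, the remaining bounds follow.

(2) For any $(\beta,t)$, compare a maximizer of (6) with the rule $Y=Y^*$. This gives

$$\beta E[\Delta(X);Y\ne Y^*]\le\beta\big(M-E[X(Y)]\big)\le2\log20.$$

Splitting according to whether $\Delta(X)\le\beta^{-1/2}$, we get

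$$P(Y\ne Y^*)\le C\beta^{-1/2}.\tag{9}$$

(3) If $t<1$, then $n\rho\log(1/\rho)\le nH(Q)\le L\le Cn\rho$, so $\rho\ge c$. With probability at least $c/(1+\beta)$, the entry $X(1)$ is largest and $\beta(X(1)-X(2))\le2$. On this event $g_X(1),g_X(2)\ge c$. Thus $\beta^2\sigma_N^2/2=nH(Y\mid X)\ge cn/(1+\beta)$.

(4) If $t<1$, the lower bound follows from part 3. If $t=1$, the positive number $\rho$ maximizes the strictly concave function $E\log(1-\rho+\rho W_\beta)$. Therefore $EW_\beta=e^{\beta m+\beta^2\sigma^2/2}>1$, which means $\beta>\beta_0$.

For the upper bound, suppose $\beta>\beta_1$. By part 2, each residue other than the best has $g_x(r)\le Ce^{-\beta\Delta(x)}$. Hence $H(Y\mid X)\le CEe^{-\beta\Delta(X)/2}\le C/\beta$. The second constraint in (1) gives $\beta^3\le Cn$, and $n\le CL$ by parts 1 and 2.

(5) It suffices to consider $\beta\in[\beta_0,\beta_1]$, where $t=1$. Factoring out the site effect and using Jensen's inequality in two ways, we obtain

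$$E[1/W_\beta]> e^{\beta|m|+\beta^2\sigma_S^2/2}\max\big\{e^{-\beta^2\sigma_R^2/2},\ e^{-\beta\sigma_R\sqrt{2\log19}}\big\}\ge1.$$

So $E\log(1-\rho+\rho W_\beta)$ has a negative derivative at $\rho=1$. By compactness, the derivative is negative on a fixed interval $[1-c,1]$. ∎

Given $\mathbf X=(X_1,\dots,X_n)$, applying the rule independently at each site gives the law

$$g(s)=Q^n(s)^te^{\beta A_s-B},\qquad B=\sum_i\log Z(X_i),\tag{10}$$

where $Q^n(s)=\prod_iQ(s_i)$. Let $v(s)=(\beta A_s,|s|)$, and let $\bar v$ be its mean under $g$. Define $\xi\in\mathbb R^3$ by

$$\bar v=(tL-\eta+B,\ n\rho)+\sqrt L\,(\xi_1,\xi_2),\qquad B=n\psi+\beta\sqrt L\,\xi_3.\tag{11}$$

By (4), the coordinates of $\sqrt L\,\xi$ are the centered sums, over the sites, of the three functions

$$\sum_rg_x(r)\beta x(r)-\log Z(x),\qquad 1-g_x(0),\qquad\beta^{-1}\log Z(x).$$

Each is at most $C\rho e^{C\|x\|}$ in absolute value. For $\beta\le\beta_1$, this follows from $t=1$, $Z\ge e^{-C\|x\|}$, and $|Z-1|\le\rho e^{C\|x\|}$. For $\beta>\beta_1$, all entries of $Q$ are bounded below, and the first function equals the bounded quantity $\sum_rg_x(r)\log(g_x(r)/Q(r)^t)$. Since $n\rho\le CL$, Rosenthal's inequality (Appendix A) gives

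$$E\xi=0,\qquad E|\xi|^k\le C_k\quad\text{for every }k\ge2.\tag{12}$$

## 3. THE SINGLE-PERIOD DESIGN PROBLEM

A *design* is a nonempty set $D$ of sequences other than the wild type. Its fitness is $F_D=\max_{s\in D}F_s$, and the optimal value is

$$V(n,K)=\max_{|D|\le K}E[F_D].$$

From now on we set

$$L=\log K-\tfrac12\log\log K,$$

and we let $\rho$ be the mutation rate of an optimal rule for $G(n,L)$. We consider two random designs. Each consists of $K$ independent draws from a law $\lambda$, made without knowledge of the landscape, with duplicates discarded.

- In *random mutagenesis*, $\lambda$ is $Q_\rho^n$ conditioned on not producing the wild type.
- In the *single-class design*, $\lambda$ is uniform on $\mathcal S_p$, where $p=\max\{1,\lfloor n\rho\rfloor\}$.

**Theorem 1.** *Suppose $m<0$ and $\sigma_R,\sigma_N>0$. There is a constant $C$, depending only on the landscape parameters, such that for all $n\ge1$ and $2\le K\le20^n$,*

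$$\Big|V(n,K)-G\big(n,\ \log K-\tfrac12\log\log K\big)\Big|\le C.\tag{13}$$

*Furthermore:*

*(a) Random mutagenesis has expected fitness at least $V(n,K)-C$.*

*(b) So does the single-class design if (7) holds. Without (7), it does so whenever $\rho\le1-\delta$ for a given $\delta>0$, with $C$ depending also on $\delta$.*

Condition (7) holds for the Vitaxin estimates of Nov and Wein and for all the regimes in their simulation study. For these parameters, their restriction to a single number of mutations costs only a constant, provided that this number is taken from (1).

We prove the upper bound in Section 3.1 and the lower bounds in Section 3.2.

### 3.1. Upper fitness bound

We begin with a bound that has no error term. The estimate of the noise in its proof is the selection-bias inequality of Russo and Zou (2016).

**Lemma 3.** *For all $n$ and $K\ge2$, we have $V(n,K)\le G(n,\log K)$.*

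*Proof.* Let $S$ be the fittest member of $D$, let $q_s=P(S=s\mid\mathbf X)$, and let $\eta'=H(S\mid\mathbf X)$. For $b>0$, Jensen's inequality gives

$$bE[\epsilon_S]-\eta'=E\log\big(q_Se^{b\epsilon_S}\big)\le\log E\sum_sq_se^{b\epsilon_s}=b^2\sigma_N^2/2.$$

Thus $E[\epsilon_S]\le\sigma_N\sqrt{2\eta'}$.

Take $(X,Y)=(X_i,S_i)$ at an independent, uniformly chosen site $i$. Then $E[A_S]=nE[X(Y)]$. Independence of the sites and subadditivity of entropy give

$$nI(X;Y)\le I(\mathbf X;S)=H(S)-\eta'\le\log K-\eta',\qquad\eta'\le nH(Y\mid X).$$

So this rule and $\eta'$ are feasible for $G(n,\log K)$. ∎

If $L<L_0$, then (8) and Lemma 3 bound $G$, $n\rho$, and $V$ from above by constants. The first draw of either random design has mean fitness at least $m(1+n\rho)$. Theorem 1 follows in this case, and we assume $L\ge L_0$ for the rest of Section 3. In particular, $\sqrt L\,e^L\le K\le C\sqrt L\,e^L$.

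If $\beta>\log L$, then Lemma 3 and (2) already give

$$V\le J_{\log K}(\beta,t)=G(n,L)+\frac{t\log\log K}{2\beta}\le G(n,L)+C.$$

Suppose therefore that $\beta\le\log L$, so that $t=1$. Put $\ell(x,r)=\beta x(r)-\log Z(x)$ and

$$T_s=\beta F_s-B-\eta=\sum_i\ell(X_i,s_i)+\beta\epsilon_s-\eta.$$

By (4), $\beta(E[F_D]-G)=E\max_{s\in D}(T_s-L)$. We show that the right side is at most $C\beta$, treating sequences with few and with many mutations separately.

*Few mutations.* Let $D'=\{s\in D:|s|<c_1L\}$. We have $T_s-L=\beta(F_s-G-\sqrt L\,\xi_3)$ and $G\ge c_0L$, so

$$\beta^{-1}\max_{s\in D'}(T_s-L)^+\le\sum_{s\in D'}(F_s-c_0L/2)^++\big(\sqrt L\,|\xi_3|-c_0L/2\big)^+.$$

Each $F_s$ in the sum has negative mean and variance at most $2c_1\sigma^2L$. For a small enough constant $c_1$, the normal tail bound shows that each summand has mean at most $1/K$. The last term has mean at most $2E[\xi_3^2]/c_0\le C$.

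*Many mutations.* If $Q(r)>0$, then $Ee^{\ell(X,r)}=E[g_X(r)]/Q(r)=1$. If $Q(0)=0$, optimality of $\rho=1$ in the definition of $\psi$ gives $Ee^{\ell(X,0)}=E[1/W_\beta]\le1$. Thus $e^{T_s}dP$ is a product measure of mass at most one.

Under the tilted law $e^{\ell(X,1)}dP$, the event $\{\ell(X,1)\ge0\}$ has probability at least $c$, because it contains the event that $X(1)$ is the largest entry.

The event $\{-4\le\ell(X,1)\le-2\}$ has tilted probability at least $c/\beta$. To see this, fix $x(2),\dots,x(19)\in[-1,1]$ and put $Z'=\sum_{r\ne1}Q(r)e^{\beta x(r)}$. The event occurs when $\beta x(1)-\log Z'\in[-3,-2]$. This is an interval of values of $x(1)$ that has length $1/\beta$ and lies in a fixed bounded set.

Every unit interval misses one of these two ranges of $\ell(X,1)$, and the same holds for each substitution. For $|s|\ge c_1L$, the Kolmogorov–Rogozin inequality (Appendix A) therefore gives

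$$E\big[e^{T_s};\ a\le T_s\le a+1\big]\le C\sqrt{\beta/L}\qquad\text{for all }a.$$

Summing over $a=L,L+1,\dots$, we find $E(T_s-L)^+\le Ce^{-L}\sqrt{\beta/L}\le C\sqrt\beta/K$. These sequences contribute at most $C\sqrt\beta\le C\beta$ in total. This proves $V\le G+C$.

### 3.2. Lower fitness bound

We show that a random design contains about $e^\eta$ distinct sequences with high additive fitness. Put $N=L/\beta$, so that $cL^{2/3}\le N\le CL$. For a large constant $C_1$, define

$$\mathcal W_y=\big\{s:\ |\beta A_s-(tL-\eta+B-y)|\le C_1\big\}.$$

The following estimates are proved in Appendix B.

**Lemma 4.** *There is an event $\mathcal G$, determined by $\mathbf X$, with $P(\mathcal G^c)\le CL^{-2}$, on which $|\xi|\le L^{1/8}$ and, for all $0\le y\le L^{3/5}$,*

$$\max_sg(s)\le e^{-cN},\qquad g(\mathcal W_y)\ge cL^{-1/2}e^{-C\beta|\xi|^2-y/2}.\tag{14}$$

*If $\rho\le1-\delta$, then also, with the constants and $L_0$ depending on $\delta$,*

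$$g(\mathcal W_y\cap\mathcal S_p)\ge cL^{-1}e^{-C\beta|\xi|^2-y/2}.\tag{15}$$

On $\mathcal G$, the center of the window is $\beta G-2\eta+\beta\sqrt L\,\xi_3-y\ge c\beta L$. Hence $\mathcal W_y$ does not contain the wild type.

Let $\pi(s)=\min\{1,K\lambda(s)\}$. For the single-class design we assume $\rho\le1-\delta$, which Lemma 2 guarantees under (7).

**Lemma 5.** *For either design, on $\mathcal G$ and for $0\le y\le L^{3/5}$,*

$$\sum_{s\in\mathcal W_y}\pi(s)\ge\exp\big\{\eta+y/2-C_2\beta(1+|\xi|^2)\big\}.$$

*Proof.* By (10), every $s\in\mathcal W_y$ satisfies

$$\big(e^LQ^n(s)\big)^t\ge ce^{\eta+y}g(s).\tag{16}$$

Suppose first that $\beta\le\log L$, so that $t=1$. For random mutagenesis, (16) gives $K\lambda(s)\ge c\sqrt L\,e^{\eta+y}g(s)$. For the single-class design, $\lambda(s)=Q^n(s)/Q^n(\mathcal S_p)$ on $\mathcal S_p$, and the binomial probability $Q^n(\mathcal S_p)$ is at most $C/\sqrt L$. So $K\lambda(s)\ge cLe^{\eta+y}g(s)$ on $\mathcal W_y\cap\mathcal S_p$.

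Both lower bounds are less than one, because $g(s)\le e^{-cN}$ and $\log L+\eta+y=o(N)$. They are therefore lower bounds on $\pi(s)$. Summing them with (14) and (15), respectively, proves the claim.

Suppose next that $\beta>\log L$. Then $\rho$ is bounded away from $0$ and $1$. For $s\in\mathcal S_p$, put

$$z=L+\log Q^n(s)=L-nH(Q)+O(1).$$

By (5), $z\le C$ if $t>0$, and $z\ge-C$ if $t<1$. For both designs, it follows that $\pi(s)\ge\min\{1,e^z\}\ge ce^{tz}$. We conclude by (15), (16), and $L^{-1}\ge e^{-\beta}$. ∎

We can now finish the proof of Theorem 1. On $\mathcal G$, set

$$y_j=2C_2\beta(1+|\xi|^2)+2j,\qquad j=0,1,\dots,\lceil2\log L\rceil.$$

These numbers are $O(L^{7/12})$, so Lemma 5 applies to them.

A sequence belongs to $D$ with probability $1-(1-\lambda(s))^K\ge\pi(s)/2$, and the membership indicators have nonpositive covariances. Given $\mathbf X$, the count $|D\cap\mathcal W_{y_j}|$ thus has mean at least $e^{\eta+j}/2$ and variance at most its mean. Chebyshev's inequality gives

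$$P\big(|D\cap\mathcal W_{y_j}|<e^\eta/4\ \big|\ \mathbf X\big)\le8e^{-j}.$$

Let $j_*$ be the first index at which the count is at least $e^\eta/4$. Let $\mathcal E$ be the event that $\mathcal G$ occurs and such an index exists. Then $P(\mathcal E^c)\le CL^{-2}$ and $E[j_*;\mathcal E]\le C$.

The nonadditive terms are independent of $\mathbf X$ and of the draws. The maximum of $k\ge1$ independent standard normals has mean at least $\sqrt{2\log k}-C$. Hence, on $\mathcal E$,

$$
\begin{aligned}
E[F_D\mid\mathbf X,D]&\ge\frac{tL-\eta+B-y_{j_*}-C_1}{\beta}+\sigma_N\sqrt{2\eta}-C\\
&\ge G+\sqrt L\,\xi_3-C(1+|\xi|^2+j_*),
\end{aligned}
$$

where we used $\sigma_N\sqrt{2\eta}=2\eta/\beta$, (4), and (11).

On $\mathcal E^c$, we bound $F_D$ below by the fitness of the first draw. Both this fitness and $G+\sqrt L\,\xi_3$ have second moment $O(L^2)$. By the Cauchy–Schwarz inequality, their integrals over $\mathcal E^c$ are $O(1)$. Together with (12), this gives $E[F_D]\ge G-C$.

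Some realization of $D$ does at least as well as the average, so $V\ge G-C$. Combined with Section 3.1, this proves Theorem 1. ∎

## 4. CAPACITY REGIMES

We evaluate (13) below the threshold $\log K=nH_*$ in Section 4.1, and near and above it in Section 4.2. Section 4.3 compares two deterministic designs with the optimum.

### 4.1. Low and intermediate capacity

Nov and Wein approximate the optimal fitness by a quantity $E[U_K(p^*)]$, where $p^*\sim\sigma^2\log K/(2m^2)$. Expanding their equation (24) gives $E[U_K(p^*)]=L/\beta_0+O(1)$. Define

$$\omega=\operatorname{Var}(W_{\beta_0})=e^{\beta_0^2\sigma_S^2}\,\frac{18+e^{\beta_0^2\sigma_R^2}}{19}-1.$$

**Corollary 1.** *If $K\to\infty$ and $\log K=o(n)$, then*

$$V(n,K)=E[U_K(p^*)]-\Big(\frac{\omega}{2\beta_0^3m^2}+o(1)\Big)\frac{(\log K)^2}{n}+O(1).$$

*Along any sequence with $K\to\infty$ and $K\le20^n$, the approximation $E[U_K(p^*)]$ has bounded error if and only if $\log K=O(\sqrt n)$. Its relative error tends to zero if and only if $\log K=o(n)$.*

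*Proof.* Let $\beta=\beta_0+d$ with $d\downarrow0$. Then $EW_\beta-1\sim|m|d$, and the maximizing rate in $\psi(\beta,1)$ tends to zero. From

$$E\log(1-\rho+\rho W_\beta)=\rho(EW_\beta-1)-\tfrac12\rho^2(\omega+o(1))$$

we get $\psi(\beta,1)\sim m^2d^2/(2\omega)$. Consequently,

$$J_L(\beta_0+d,1)=\frac L{\beta_0}-(1+o(1))\frac{Ld}{\beta_0^2}+(1+o(1))\frac{nm^2d^2}{2\omega\beta_0}+O(1).\tag{17}$$

If $L=o(n)$, Lemma 2 shows that the optimum has $\rho\to0$, $\beta_0<\beta\le\beta_1$, and $t=1$. The first-order condition $EW_\beta-1=\rho E[(W_\beta-1)^2/Z]$ then forces $\beta\to\beta_0$. Minimizing (17) over $d$ gives the expansion.

If $L/n$ is bounded away from zero, a small fixed $d$ in (17) gives $G\le(1/\beta_0-c')L+O(1)$ for some $c'>0$. The two equivalences follow by passing to subsequences. ∎

Next, let $R(\alpha)=\max\{E[X(Y)]:I(X;Y)\le\alpha\}$. Up to sign, this is Shannon's distortion–rate function.

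**Corollary 2.** *For fixed $\delta>0$, we have $V(n,K)=nR(L/n)+O(1)$ uniformly over $L\le n(H_*-\delta)$.*

*Proof.* By (1) and (3), $0\le G-nR(L/n)\le\beta\sigma_N^2$. If $\beta\to\infty$ along a sequence, (9) would give $L/n\ge I(X;Y)\ge I(Y^*;Y)\to H_*$. So $\beta$ is bounded. ∎

Below the threshold, then, nonadditivity changes the optimal fitness by only a bounded amount.

### 4.2. The approach to the global optimum

Let $w_0$ be the density of $\max_{r\ge1}X(r)$ at $0$, and let $w_1$ be the density of $\Delta(X)$ at $0+$. Both are positive. Put $\theta_\rho=\log(19(1-\rho)/\rho)$ and

$$\kappa=w_0\theta_{\rho_*}^2,\qquad\nu=\frac{\pi^2w_1}{6},\qquad b_0=\Big(\frac{2\nu}{\sigma_N^2}\Big)^{1/3},\qquad\Phi_0=\tfrac34\sigma_N^2b_0,\qquad x_c=\frac{\kappa}{b_0}.$$

**Theorem 2.** *Write $\log K=nH_*+xn^{2/3}$, with $2\le K\le20^n$. For fixed $a>0$, uniformly over $x\ge-a$,*

$$V(n,K)=nM+n^{1/3}\Phi(x)+O(1),$$

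*where*

$$\Phi(x)=\begin{cases}\Phi_0,&x\ge0,\\[4pt] \Phi_0-\dfrac{x^2}{2\kappa},&-x_c\le x<0,\\[8pt] \displaystyle\min_{b>0}\Big\{\frac xb+\frac{\kappa+\nu}{2b^2}+\frac{b\sigma_N^2}{2}\Big\},&x<-x_c.\end{cases}$$

*The middle range is empty only if $\rho_*=19/20$.*

*Proof.* Let $\Psi(\beta,h)=E\log\big(1+\sum_{r\ge1}e^{\beta X(r)-h}\big)$. In Appendix C we show that, uniformly for bounded $h$,

$$\Psi(\beta,h)=\beta M-\rho_*h+\frac{w_0h^2+\nu}{2\beta}+O(\beta^{-2}).\tag{18}$$

We have $\psi(\beta,t)=\max_\rho\{t\log(1-\rho)+\Psi(\beta,t\theta_\rho)\}$. For large $\beta$, (9) lets us restrict $\rho$ to a compact neighborhood of $\rho_*$ in $(0,1)$. On this neighborhood,

$$\log(1-\rho)-\rho_*\theta_\rho\le-H_*-c(\rho-\rho_*)^2,$$

with equality at $\rho_*$. Moving away from $\rho_*$ thus gains at most $Ct|\rho-\rho_*|/\beta-ct(\rho-\rho_*)^2+O(\beta^{-2})\le C\beta^{-2}$. So, uniformly in $t$,

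$$\psi(\beta,t)=\beta M-tH_*+\frac{\kappa t^2+\nu}{2\beta}+O(\beta^{-2}).$$

For $b$ in a compact subset of $(0,\infty)$, this gives

$$J_L(bn^{1/3},t)=nM+n^{1/3}f_x(b,t)+O(1),\qquad f_x(b,t)=\frac{tx}{b}+\frac{\kappa t^2+\nu}{2b^2}+\frac{b\sigma_N^2}{2}.\tag{19}$$

Now $f_x(b_0,0)=\Phi_0$. We can choose $b_-<b_0<b_+$ so that $f_x(b,t)\ge\Phi_0+1$ for all $b\notin(b_-,b_+)$, all $t\in[0,1]$, and all $x\ge-a$. By the convexity in Lemma 1, for large $n$ every minimizer of $J_L$ has $b\in[b_-,b_+]$. Theorem 1 now gives the result with $\Phi(x)=\min_{b>0,\,0\le t\le1}f_x(b,t)$.

It remains to compute this minimum. For $x\ge0$, it is attained at $(b_0,0)$. For $x<0$ and $\kappa>0$, the function separates in the variables $t/b$ and $b$. Its unique unconstrained minimizer is $b=b_0$, $t=|x|/x_c$, with value $\Phi_0-x^2/(2\kappa)$. If this point has $t>1$, convexity in $(t/b,1/b)$ places the constrained minimum on $t=1$. If $\kappa=0$ and $x<0$, the function is decreasing in $t$, and again $t=1$. ∎

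In particular, the fittest of all variants has expected fitness $nM+\Phi_0n^{1/3}+O(1)$. If $\rho_*\ne19/20$, Theorem 2 and monotonicity in $K$ show that one screening round comes within a bounded distance of this value exactly when $\log K\ge nH_*-O(\sqrt n)$.

### 4.3. Two deterministic designs

For their base case, Nov and Wein recommend screening the 1-mutants, then the 2-mutants, and so on, until capacity runs out. Call this the *ball design*. The transition at $-x_c$ is the point at which it becomes optimal up to a constant.

**Corollary 3.** *Suppose $\rho_*<19/20$, and let $n\to\infty$ with $(\log K-nH_*)/n^{2/3}\to x\in\mathbb R$. If $x>-x_c$, the ball design is within $O(1)$ of optimal. If $x<-x_c$, it loses at least $c_xn^{1/3}$ for some $c_x>0$.*

*Proof.* If $x>-x_c$, the unique minimizer of $f_x$ has $t<1$. By (19), the minimizers of $J_L$ have $t<1$ for large $n$, and so $K\ge e^{nH(Q)}$ by (5). Since $\rho\to\rho_*<19/20$, at most $e^{nH(Q)}$ sequences have $|s|\le n\rho$. The ball design therefore contains $\mathcal S_{\lfloor n\rho\rfloor}$, and Theorem 1(b) applies.

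Suppose $x<-x_c$. By Stirling's formula and $dH(Q_\rho)/d\rho=\theta_\rho$, the largest number of mutations in the ball design is $p_K=n\rho_*+(x/\theta_{\rho_*}+o(1))n^{2/3}$. For $h\ge0$ we have $\beta F_D\le hp_K+\log\sum_{s\in D}e^{\beta F_s-h|s|}$. Applying Jensen's inequality to the nonadditive terms and extending the sum to all sequences gives

$$E[F_D]\le\frac{hp_K+n\Psi(\beta,h)}{\beta}+\frac{\beta\sigma_N^2}{2}.$$

Take $\beta=b_0n^{1/3}$ and $h=\theta_{\rho_*}|x|/x_c$. By (18), the right side is $nM+n^{1/3}(\Phi_0-x^2/(2\kappa)+o(1))$. The unique unconstrained minimizer of $f_x$ is infeasible, so $\Phi_0-x^2/(2\kappa)<\Phi(x)$. ∎

The other proposal of Nov and Wein is to minimize the sum of the entries of the covariance matrix among designs of $K$ $p$-mutants. This criterion alone does not guarantee even the correct leading term.

**Corollary 4.** *Suppose $\sigma^2\log19>2m^2$. Let $K\to\infty$ with $\log K=o(n)$ and $\log n=o(\log K)$, and let $p\sim p^*$ divide $n$. Then some covariance-minimizing design $D$ of $K$ $p$-mutants satisfies*

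$$E[F_D]\le\big(2\sigma_R/\sigma-1+o(1)\big)V(n,K).$$

*Proof.* A design minimizes total covariance if its mutation counts differ by at most one between sites, and also between site–substitution pairs (Nov and Wein, 2005, Appendix F). We follow the start of the list given there.

Split the sites into $n/p$ blocks of size $p$, and divide the $K$ variants among the blocks as evenly as possible. Each variant mutates exactly the sites of its block. Within a block, list the $19^p\ge K$ variants orbit by orbit under the simultaneous cyclic shift of the 19 labels, and take an initial segment. Both balance conditions then hold.

The sum of the site effects takes at most $n/p$ different values on $D$. The standard bound for Gaussian maxima gives

$$E[F_D]\le pm+\sigma_S\sqrt{2p\log n}+\sqrt{2(p\sigma_R^2+\sigma_N^2)\log K}.$$

Substitute $p\sim\sigma^2\log K/(2m^2)$, and use $V\sim\sigma^2\log K/(2|m|)$ from Corollary 1. ∎

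The weak-drift parameters of Nov and Wein ($m=-0.5$, $\sigma_S^2=0.25$, $\sigma_R^2=0.18$) satisfy the hypothesis, and for them the factor $2\sigma_R/\sigma-1$ is below $0.3$.

## 5. CONCLUDING REMARKS

Up to a bounded loss in expected fitness, the single-period design problem reduces to the choice of one number, the mutation rate. This remains true when the library is so large that good candidates run out and nonadditivity has an unbounded effect. Specifying the variants individually can gain at most a constant over random mutagenesis at the right rate.

We have not estimated this constant, and it may be large. For the Vitaxin estimates, $\omega$ is about $10^6$, which suggests that the low-capacity expansion sets in slowly. The capacities in Section 4.2 are exponential in $n$, so they can be reached in practice only when few sites are mutated. Our results therefore describe the structure of the model and do not replace simulation at laboratory scale.

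Explicit constants would be a useful next step. Another is the two-period problem, where the first-round measurements carry information about the site contributions and the entropy bound of Lemma 3 no longer applies.

## APPENDIX

### A. Three inequalities for independent sums

The following results can be found in Petrov (1995). Let $\zeta_1,\dots,\zeta_n$ be independent real random variables with sum $\zeta$.

*Rosenthal.* If the variables are centered and $k\ge2$, then
$$E|\zeta|^k\le C_k\Big\{\sum_iE|\zeta_i|^k+\Big(\sum_iE\zeta_i^2\Big)^{k/2}\Big\}.$$

*Berry–Esseen.* If the variables are centered and $\tau^2=\operatorname{Var}\zeta>0$, then the distribution function of $\zeta/\tau$ differs from the standard normal one by at most $C\tau^{-3}\sum_iE|\zeta_i|^3$.

*Kolmogorov–Rogozin.* With $q(\zeta)=\sup_aP(a\le\zeta\le a+1)$, we have $q(\zeta)\le C\{\sum_i(1-q(\zeta_i))\}^{-1/2}$.

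### B. Proof of Lemma 4

For $u\in\mathbb R^2$ with $|u|\le1/2$, define

$$\Lambda(u)=\log\sum_sg(s)e^{u\cdot v(s)},\qquad g^u(s)=g(s)e^{u\cdot v(s)-\Lambda(u)}.$$

Under $g^u$, the vector $v(s)$ is a sum of the independent site vectors $(\beta X_i(s_i),1_{s_i\ne0})$. Its mean is $\nabla\Lambda(u)$ and its covariance matrix is $\nabla^2\Lambda(u)$. We write $g_x^u$ for the law at one site.

*B.1. The good event.* The second and third absolute central moments of a site vector are bounded, uniformly in $u$, by

$$\Gamma(x)=\begin{cases}C\rho e^{C\|x\|},&\beta\le\beta_1,\\ Ce^{-\beta\Delta(x)/4},&\beta>\beta_1.\end{cases}$$

In the first case, the vector vanishes except with probability at most $C\rho e^{C\|x\|}$. In the second, a residue whose entry lies $d$ below the largest has probability at most $Ce^{-\beta d/2}$, and its vector differs from that of the best residue by at most $\beta d+1$. In both cases, $E[\Gamma(X)^k]\le C_k\rho/\beta$ for $k\ge1$.

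Each of the following three sets has probability at least $c/\beta$:

$$
\begin{aligned}
\mathcal C_j&=\{x:\ 2j\le\beta x(1)\le2j+1,\ \ x(r)\le0\text{ for }r\ge2\},\qquad j=0,1,\\
\mathcal C_2&=\{x:\ x(1)\text{ is the largest entry},\ \ 1\le\beta(x(1)-x(2))\le2\}.
\end{aligned}
$$

Let $\mathcal G$ be the event that $|\xi|\le L^{1/8}$, that $\sum_i\Gamma(X_i)\le CN$, and that each $\mathcal C_j$ contains at least $cn/\beta$ of the $X_i$. The first condition fails with probability $O(L^{-2})$, by (12) with $k=16$. For suitable constants, the others fail with probability $O(N^{-3})=O(L^{-2})$, by Rosenthal's inequality with $k=6$.

We work on $\mathcal G$ from now on. Then $\nabla^2\Lambda\preceq CN\,\mathrm{Id}$, and the third absolute central moments sum to at most $CN$.

*B.2. The one-dimensional estimate.* For $x\in\mathcal C_2$, we have $g^u_x(1),g^u_x(2)\ge c\rho$. Such a site has $\max_rg_x(r)\le1-c\rho$, and it contributes at least $c\rho$ to the variance of $\beta A_s$. Since $n\rho/\beta\ge cN$, we obtain the first bound in (14), and also $\partial_1^2\Lambda\ge cN$.

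Let $a=(tL-\eta+B-y,\ p)$. By (11),

$$|a-\bar v|\le\sqrt L\,|\xi|+y+1=o(N).$$

Strong convexity therefore gives a point $u=(u_1,0)$ with $\partial_1\Lambda(u)=a_1$ and $|u|\le C|a-\bar v|/N$. If $C_1$ is large enough, the Berry–Esseen inequality yields $g^u(\mathcal W_y)\ge N^{-1/2}\ge cL^{-1/2}$.

By Jensen's inequality, $\Lambda(u)\ge u\cdot\bar v$. So, for $s\in\mathcal W_y$,

$$\frac{g(s)}{g^u(s)}\ge e^{-u\cdot(v(s)-\bar v)}\ge ce^{-C|a-\bar v|^2/N}\ge ce^{-C\beta|\xi|^2-y/2},\tag{20}$$

where the last step uses $L/N=\beta$ and $y=o(N)$. This proves the second bound in (14).

*B.3. The two-dimensional estimate.* Suppose $\rho\le1-\delta$. For $x\in\mathcal C_0\cup\mathcal C_1$, we have $g^u_x(0)g^u_x(1)\ge c\rho$. The site vectors of residues $1$ and $0$ differ by $(d,1)$, where $d\in[0,1]$ on $\mathcal C_0$ and $d\in[2,3]$ on $\mathcal C_1$. For $d$ and $d'$ in these two ranges,

$$(d\tau_1+\tau_2)^2+(d'\tau_1+\tau_2)^2\ge c|\tau|^2,\qquad\tau\in\mathbb R^2.\tag{21}$$

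Pairing sites of the two kinds gives $\nabla^2\Lambda\succeq cN\,\mathrm{Id}$. Hence there is a point $u$ with $\nabla\Lambda(u)=a$ and $|u|\le C|a-\bar v|/N$.

Let $\chi$ be the characteristic function of $v(s)-a$ under $g^u$. The factor of $\chi$ from a site in $\mathcal C_0\cup\mathcal C_1$ has squared modulus at most $1-c\rho(1-\cos(d\tau_1+\tau_2))$. On the rectangle $\mathcal R=[-1/3,1/3]\times[-\pi,\pi]$, we have $|d\tau_1+\tau_2|\le\pi+1$. So (21) gives

$$|\chi(\tau)|\le e^{-cN|\tau|^2},\qquad\tau\in\mathcal R.\tag{22}$$

As in the classical proofs of local limit theorems (Stone, 1965), we use a test function whose Fourier transform has compact support:

$$\varphi(z)=\Big(1-\frac{z^2}{C_1^2}\Big)\Big(\frac{\sin(z/12)}{z/12}\Big)^4.$$

This function is integrable and is at most $1_{[-C_1,C_1]}$. Its transform $\hat\varphi$ vanishes outside $[-1/3,1/3]$, and $\hat\varphi(0)=\int\varphi>0$ for large $C_1$. Since $|s|-p$ is an integer, Fourier inversion gives

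$$g^u(\mathcal W_y\cap\mathcal S_p)\ge\frac1{(2\pi)^2}\int_{\mathcal R}\hat\varphi(\tau_1)\chi(\tau)\,d\tau=\frac{\hat\varphi(0)+o(1)}{2\pi\sqrt{\det\nabla^2\Lambda(u)}}\ge\frac cN.$$

To justify the equality, rescale $\tau$ by $\sqrt N$. The third-moment bound gives the normal approximation to $\chi$ uniformly on compact sets, and (22) controls the remainder. The error tends to zero as $N\to\infty$, uniformly over $\mathcal G$ and $y$.

Finally, (20) holds on $\mathcal W_y\cap\mathcal S_p$ for the present $u$, and $N\le CL$. This proves (15). ∎

### C. Proof of the expansion (18)

Subtract $z=h/\beta$ from the entries $X(1),\dots,X(19)$. Let $\Delta_2$ and $\Delta_3$ be the distances from the largest of the resulting 20 entries to the second and third largest. Then

$$\Psi(\beta,h)=\beta E\Big(\max_{r\ge1}X(r)-z\Big)^++E\log(1+e^{-\beta\Delta_2})+O\big(Ee^{-\beta\Delta_3}\big).$$

The maximum has a smooth density, so the first expectation is $M-\rho_*z+w_0z^2/2+O(|z|^3)$.

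For any three entries, the two differences from one of them have a bounded joint density. Hence $P(\Delta_3\le u)\le Cu^2$, and the last term is $O(\beta^{-2})$.

The density of $\Delta_2$ at $u\ge0$ is a sum over the choices of the best and second-best residues. Each summand is a normal density times a conditional normal orthant probability, with arguments affine in $(u,z)$. The sum is therefore Lipschitz, and equals $w_1+O(u+|z|)$. Since $\int_0^\infty\log(1+e^{-u})\,du=\pi^2/12$, the middle term is $\pi^2w_1/(12\beta)+O(\beta^{-2})$. Adding the three terms proves (18). ∎
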